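# Duality for all efficient solutions of convex semialgebraic vector optimization problems via a polynomial scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear scalarization misses the improperly efficient solutions of a convex vector optimization problem. We show that convex polynomials which are strongly monotone on the upper image miss no efficient solution, provided that the upper image is a closed convex semialgebraic subset of $\mathbb R^n$ and the ordering cone is closed, convex and pointed. The three vector duals of Boţ and Grad then satisfy weak, strong and converse duality for all efficient solutions, with no regularity condition. For $n$ componentwise ordered objectives and $p$ nonaffine constraints, all convex polynomials of degree at most $d$, scalarization functions of degree $8(4d)^{n+p-1}+2$ suffice. For $n\ge2$ and even $d$, degree $2d^{n+p-1}+2$ can be necessary. For convex problems with two componentwise ordered objectives we determine the least degree exactly. Examples show that neither convexity nor semialgebraicity can be omitted.

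**Keywords.** vector duality, proper efficiency, cone-monotone functions, convex polynomials, semialgebraic sets

## 1 Introduction and preliminaries

Every efficient solution to a linear vector optimization problem minimizes a strictly positive combination of the objectives. This theorem of Isermann [13], extended to closed pointed convex cones in [7], underlies the complete duality theory of linear problems. It fails already for convex quadratic objectives. This failure led Kuhn and Tucker [14] and Geoffrion [9] to single out the *properly* efficient solutions, and strong vector duality is usually stated only for these.

The remaining efficient solutions have been reached by other means. They are limits of proper ones [1], they solve lexicographic sequences of linear problems [8, 16], and they solve problems in which bounds on the objectives are added as constraints, as is done for polynomial data in [15, 19]. In [8] the lexicographic weights are also assembled into a piecewise linear function, which is monotone but in general not strongly monotone.

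Boţ and Grad [5], following [6], proposed vector duals in which the scalarization function is any convex function that is strongly monotone on the upper image of the problem. Their strong duality statements concern the solutions minimizing such a function, and they leave open which solutions these are. If monotonicity is required on the whole space, a convex problem gains nothing over linear scalarization (see [11] and Remark 1). At the other extreme, functions that are constant on all better outcomes reach every efficient solution by merely encoding the definition of efficiency (Remark 4). A polynomial cannot be flat in this way.

In this paper we prove that Isermann's theorem nevertheless extends to all problems with a closed convex semialgebraic upper image, with convex polynomials of bounded degree in place of linear functions (Theorem 2). A single polynomial, composed with affine maps, serves for all efficient solutions. The duals of [5] then have exactly the efficient values of the primal problem as their maximal values (Theorem 3). For two objectives we find the least possible degree (Theorem 4). For convex polynomial programs we determine the worst-case degree up to a factor depending only on the number of objectives and nonaffine constraints (Theorem 5). For strongly convex, locally Lipschitz objectives the worst-case degree is six (Theorem 6).

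The chain of supporting functionals from which we start is known (see [4, 8, 16]). The idea of accumulating Hölder error bounds along such a chain goes back to Sturm [21]. The new step turns these bounds into one globally convex polynomial which is strongly monotone on the whole unbounded upper image.

Throughout, $K\subseteq\mathbb R^n$ is a closed pointed convex cone different from $\{0\}$. Its dual cone is $K^*$, and $K^{*0}=\operatorname{int}K^*$ is the nonempty set of functionals that are positive on $K\setminus\{0\}$. A function $s$ is *strongly $K$-increasing* on a set $M$ if $s(v)<s(v')$ for all $v,v'\in M$ with $v'-v\in K\setminus\{0\}$. We put
$$\operatorname{Min}(M,K)=\{v\in M: M\cap(v-K)=\{v\}\},\qquad \operatorname{Max}(M,K)=\operatorname{Min}(M,-K).$$

Finite-dimensional spaces carry the maximum norm $\|\cdot\|$. We write $t^-=\max\{-t,0\}$ and $\partial_kg(z)=\langle\nabla g(z),k\rangle$. The letter $c$ denotes positive constants that may change from line to line. A set is *semialgebraic, described in degree $d$,* if it is a finite Boolean combination of sets $\{g>0\}$, where each $g$ is a polynomial of degree at most $d$.

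A finite convex function that is constant on a line is constant on every parallel line [20, Corollary 8.6.1]. Hence *a convex polynomial that is constant on a nondegenerate segment is invariant under translations in the direction of that segment.*

## 2 Efficiency and duality via a polynomial scalarization

Let $X$ be a separated locally convex space and let $F:X\to\mathbb R^n\cup\{\infty_K\}$ have a nonempty domain. We consider the problem
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
Its *upper image* is $U=F(\operatorname{dom}F)+K$, and we put $C=\operatorname{cl}U$. A point $\bar x\in\operatorname{dom}F$ is *efficient* if $F(\bar x)\in\operatorname{Min}(U,K)$.

As sets of scalarization functions we take
$$\mathcal S_q=\{s: s\text{ is a convex polynomial on }\mathbb R^n,\ \deg s\le q,\ s\text{ is strongly }K\text{-increasing on }U\},$$
with $s(\infty_K)=+\infty$. These sets are admissible in the sense of [5]. A point $\bar x\in\operatorname{dom}F$ is *$\mathcal S_q$-properly efficient* if it minimizes $s\circ F$ for some $s\in\mathcal S_q$. For $q=1$ this is proper efficiency in the sense of linear scalarization.

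**Remark 1.** It is essential that monotonicity is required only on $U$. Let $U$ be convex, and let $\bar v$ minimize over $U$ a finite convex function $s$ that is strongly $K$-increasing on $\mathbb R^n$. Then $\bar v$ minimizes $\langle w,\cdot\rangle$ over $U$ for some $w\in\partial s(\bar v)$. Since $\langle w,k\rangle\ge s(\bar v)-s(\bar v-k)>0$ for $k\in K\setminus\{0\}$, linear scalarization already yields $\bar v$.

**Lemma 1.** *Every $s\in\mathcal S_q$ is strongly $K$-increasing on $C$.*

**Proof.** By continuity, $s(v)\le s(v+k)$ for $v\in C$ and $k\in K$. If equality held with $k\ne0$, then $s$ would be constant on $[v,v+k]$, hence invariant in the direction $k$. This contradicts strong monotonicity on $U$. $\square$

### 2.1 A universal scalarization polynomial

The first lemma passes from an approximate monotonicity property on the unit cube to a globally convex polynomial with positive derivatives. In $\mathbb R^N$ we use the following enlargement of the nonnegative orthant:
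$$\Gamma=\{z: z_i\ge-\theta\|z\|,\ i=1,\dots,N\},\qquad \theta=\frac1{4N}.$$

**Lemma 2.** *Let $A\ge0$ be a polynomial on $\mathbb R^N$ such that $A(0)=0$ and $\sqrt A$ is convex, and let $q\ge\deg A+2$ be even. There are $\varepsilon>0$ and a convex polynomial $P\ge0$ of degree at most $q$ with $P(0)=0$ and the following property. If $k\in\Gamma$, $\|k\|=1$ and $z\ne0$, then $\partial_kP(z)>0$ in each of these cases:*

(a) *$\|z\|\ge1$ and $z\in\Gamma$;*

(b) *$\|z\|\le1$, $\partial_kA(z)\ge-\varepsilon A(z)$, and either $z\in\Gamma$ or $\|z\|^{q-1}\le\varepsilon A(z)$.*

**Proof.** Put $\sigma(z)=\sum_iz_i$ and $H(z)=\langle z,z\rangle+\sigma(z)^2$. A unit vector $k\in\Gamma$ has a coordinate equal to $1$, so $\sigma(k)\ge3/4$. For $z\in\Gamma$ it follows that
$$\partial_kH(z)=2\langle z,k\rangle+2\sigma(z)\sigma(k)\ge2\left(-\tfrac14+\tfrac9{16}\right)\|z\|\ge\tfrac12\|z\|.$$
As $H(z)\ge\|z\|^2$ and $\nabla^2H\succeq2I$, we obtain
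$$\partial_kH^{q/2}(z)\ge\tfrac12\|z\|^{q-1}\quad(z\in\Gamma),\qquad \nabla^2H^{q/2}(z)\succeq\|z\|^{q-2}I\quad(z\in\mathbb R^N).\tag{1}$$

Let $\varphi(t)=1+t+2t^2$, which is positive on $\mathbb R$. For $|t|\le1/16$ we have $15/16\le\varphi\le2$ and $3/4\le\varphi'\le5/4$, so $\varphi\varphi''\ge2(\varphi')^2$. Thus $(t,\beta)\mapsto\beta^2\varphi(t)$ is convex for $|t|\le1/16$, and it is nondecreasing in $\beta\ge0$. Substituting $\beta=\sqrt{A(z)}$ shows that the nonnegative polynomial
$$\psi(z)=A(z)\,\varphi\!\left(\frac{\sigma(z)}{16N}\right)$$
is convex on the cube $\{\|z\|\le1\}$.

Since $\deg\psi\le q$, the gradient and Hessian of $\psi$ have norms at most $c\|z\|^{q-1}$ and $c\|z\|^{q-2}$, respectively, for $\|z\|\ge1$. By (1) we can fix $\Lambda>0$ so large that $P=\psi+\Lambda H^{q/2}$ is convex on $\mathbb R^N$ and $\partial_kP(z)>0$ in case (a).

In case (b), if $\varepsilon\le1/(512N)$, then
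$$\partial_k\psi(z)\ge\left(\frac9{256N}-2\varepsilon\right)A(z)\ge\frac{A(z)}{32N}.$$
If $z\in\Gamma$, then $\partial_kP(z)>0$ by (1). Otherwise $A(z)>0$ and
$$\partial_kP(z)\ge\frac{A(z)}{32N}-c\|z\|^{q-1}\ge\left(\frac1{32N}-c\varepsilon\right)A(z),$$
which is positive when $\varepsilon$ is small enough. $\square$

Now fix an integer $m\ge1$. For a vector $z$ with at least $n$ coordinates define
$$\rho_0(z)=0,\qquad \rho_j(z)=\max\{\rho_{j-1}(z),|z_j|\}^{1/m}=\max_{i\le j}|z_i|^{1/m^{j-i+1}}\quad(1\le j\le n-1).$$
For $0<\delta<1$ consider the sets
$$\Omega(\delta)=\{z\in\mathbb R^{2n}:\|z\|\le1,\ z_j\ge-\delta\rho_{j-1}(z),\ z_{n+j}\ge-\delta\ \ (1\le j\le n)\},$$
$$\Delta(\delta)=\{k\in\Omega(\delta):\|k\|=1,\ |k_{n+j}|\le\delta\ \ (1\le j\le n)\}.$$
They are models for the upper image and for the directions of $K$. One of the first $n$ coordinates may be negative only to the extent allowed by the preceding ones. Finally, put
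$$q(n,m)=8(4m)^{n-1}+2.$$

**Lemma 3.** *There are $\delta\in(0,1)$ and a convex polynomial $P_{n,m}\ge0$ on $\mathbb R^{2n}$ of degree at most $q(n,m)$, with $P_{n,m}(0)=0$, such that*
$$\partial_kP_{n,m}(z)>0\quad\text{whenever}\quad k\in\Delta(\delta),\quad z\ne0,\quad \frac z{\max\{1,\|z\|\}}\in\Omega(\delta).$$

**Proof.** *Step 1: a binary quartic.* For $(a,b)\in\mathbb R^2$ write $r=\sqrt{a^2+b^2}$ and let
$$G(a,b)=2(a^2+b^2)^2+ab^3 .$$
The Hessian of the first term is at least $8r^2I$, and that of the second has spectral norm at most $3b^2+6|ab|\le6r^2$. So $G$ is convex. Moreover $G\ge r^4$. By homogeneity $G^{1/4}$ is the gauge of the convex set $\{G\le1\}$, so $\sqrt G$ is convex too.

The partial derivatives are $G_a=8ar^2+b^3$ and $G_b=b(8r^2+3ab)$. For $b\ge0$ they satisfy
$$|G_a|\le9r^3,\qquad 0\le G_b\le10r^3,\qquad G_a\ge\tfrac12r^3\ \text{ if }a\ge-\tfrac r{20}.\tag{2}$$
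For the last inequality, if $a\ge0$ then $G_a\ge a^3+b^3\ge r^3/2$. If $-r/20\le a<0$, then $b^3\ge0.99r^3$ and $8ar^2\ge-0.4r^3$.

*Step 2: nesting.* Put $m_j=m$ for $j<n$ and $m_n=1$. Define
$$A_{n+1}(z)=\sum_{i=1}^nz_{n+i}^2,\qquad A_j(z)=G\big(z_j,\,A_{j+1}(z)^{m_j}\big)\quad(j=n,\dots,1).$$
The functions $G$ and $\sqrt G$ are convex and nondecreasing in $b\ge0$. Hence every $A_j$ is a nonnegative convex polynomial vanishing at $0$, and $\sqrt{A_1}$ is convex. Let $e=8(4m)^{n-1}$. By induction, using $A_j\ge\max\{z_j^4,A_{j+1}^{4m_j}\}$, we get
$$\deg A_1\le e,\qquad A_1(z)\ge\|z\|^e\quad\text{for }\|z\|\le1.\tag{3}$$

*Step 3: the derivative estimate.* Put $\rho_n(z)=\max\{\rho_{n-1}(z),|z_n|\}$. For $z\in\Omega(\delta)$ and $k\in\Delta(\delta)$ let $\tau_j=\rho_j(z)+\rho_j(k)\in[0,2]$. We claim that there are constants $c_j$, depending only on $n$ and $m$, such that for all sufficiently small $\delta$ and all such $z,k$,
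$$\partial_kA_j(z)\ge-c_j\delta\,\big(A_j(z)+\tau_{j-1}\big)\qquad(j=n+1,\dots,1).\tag{4}$$

The norm of $k$ is attained among its first $n$ coordinates, so $\tau_n\ge\rho_n(k)=1$. Since $\partial_kA_{n+1}(z)\ge-2n\delta$, the claim holds for $j=n+1$.

Assume it holds for $j+1$. Write $\mu=m_j$, $\alpha=A_{j+1}(z)$, $a=z_j$, $b=\alpha^\mu$ and $r=\sqrt{a^2+b^2}$. Note that $r$ is bounded in terms of $n$ and $m$. We have $\alpha^{\mu-1}\beta\le\alpha^\mu+\beta^\mu$ for $\beta\ge0$. We also have $\rho_j(z)^\mu\le\rho_{j-1}(z)+|z_j|$, and likewise for $k$. Therefore
$$\alpha^{\mu-1}\partial_kA_{j+1}(z)\ge-c_{j+1}\delta\big(3b+\rho_j(z)^\mu+\rho_j(k)^\mu\big)\ge-c_{j+1}\delta\big(4r+\tau_{j-1}+|k_j|\big).$$
With $\gamma=10\mu c_{j+1}$, the chain rule and (2) give
$$\partial_kA_j(z)\ge G_a(a,b)\,k_j-\gamma\delta r^3\big(4r+\tau_{j-1}+|k_j|\big).\tag{5}$$

Suppose first that $a\ge-r/20$. From $k_j\ge-\delta\tau_{j-1}$ we get $k_j\ge|k_j|-2\delta\tau_{j-1}$. By (2),
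$$G_a(a,b)\,k_j\ge\tfrac12r^3|k_j|-18\delta r^3\tau_{j-1}.$$
If $\gamma\delta\le1/2$, the terms in (5) containing $|k_j|$ therefore have a nonnegative sum, and
$$\partial_kA_j(z)\ge-\delta\big(4\gamma r^4+(18+\gamma)r^3\tau_{j-1}\big).$$
This yields (4), because $r^4\le A_j(z)$ and $r$ is bounded.

Suppose next that $a<-r/20$. Then $r\le20|z_j|\le20\delta\tau_{j-1}$, since $z\in\Omega(\delta)$. By (2), (5) and the boundedness of $r$, we have $\partial_kA_j(z)\ge-cr\ge-20c\delta\tau_{j-1}$. This proves (4).

*Step 4: conclusion.* Since $\tau_0=0$, inequality (4) gives $\partial_kA_1(z)\ge-c_1\delta A_1(z)$. Apply Lemma 2 with $N=2n$, $A=A_1$ and $q=e+2$, and call the resulting polynomial $P_{n,m}$. Decrease $\delta$ so that $\delta\le\theta$, $c_1\delta\le\varepsilon$ and $\delta\le\varepsilon\theta$.

Let $z$ and $k$ be as in the statement. All coordinates of points of $\Omega(\delta)$ are at least $-\delta$. Hence $k\in\Gamma$, and $z\in\Gamma$ whenever $\|z\|\ge\delta/\theta$. If $\|z\|<\delta/\theta$, then (3) gives $\|z\|^{e+1}\le\varepsilon A_1(z)$. Thus one of the cases of Lemma 2 always applies. $\square$

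We now describe the points to which this polynomial can be adapted.

**Definition 1.** A point $\bar v$ of a set $M\subseteq\mathbb R^n$ is *lexicographically minimal of order $m$* if there are a linear map $L=(\ell_1,\dots,\ell_n):\mathbb R^n\to\mathbb R^n$ with $K\cap\ker L=\{0\}$ and a constant $c$ such that
$$\ell_j(v-\bar v)\ge-c\,\rho_{j-1}\big(L(v-\bar v)\big)\qquad(j=1,\dots,n)\tag{6}$$
for all $v\in M$ with $\|v-\bar v\|\le1$.

**Theorem 1.** *Let $M\subseteq\mathbb R^n$ be closed and convex with $M+K=M$, and let $\bar v\in M$ be lexicographically minimal of order $m$. Then there is a linear map $T:\mathbb R^n\to\mathbb R^{2n}$ such that*
$$s(v)=P_{n,m}\big(T(v-\bar v)\big)$$
*is strongly $K$-increasing on $M$. The polynomial $s$ is convex, has degree at most $q(n,m)$ and attains its global minimum at $\bar v$.*

**Proof.** Assume $\bar v=0$, so that $K\subseteq M$, and take $\delta$ from Lemma 3. Let $E$ be the lineality space of $M$. Applying (6) to $\pm v$ for small $v\in E$, successively for $j=1,\dots,n$, shows that $L$ vanishes on $E$.

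Since $M$ is an intersection of closed half-spaces, the linear functionals bounded below on $M$ have common kernel $E$. Choose $u_1,\dots,u_n$ among them with the same common kernel, scaled so that $u_i\ge-\delta$ on $M$.

There is $R\ge1$ such that every $v\in M$ with $\max_i|u_i(v)|\le1$ differs by an element of $E$ from some $v'\in M$ with $\|v'\|\le R$. We have $v'/R\in M$ and $Lv'=Lv$. After replacing $c$ by $cR$, inequality (6) therefore holds for all $v\in M$ with $\max_i|u_i(v)|\le1$.

As $K$ is closed and $K\cap\ker L=\{0\}$, there is $\lambda_n\ge1$ such that
$$|u_i(k)|\le\delta\lambda_n\|Lk\|\qquad(k\in K,\ i=1,\dots,n).\tag{7}$$
For $j=n,\dots,2$ choose $\lambda_{j-1}\ge\lambda_j$ with $c\lambda_j\le\delta\lambda_{j-1}^{1/m^n}$, and put
$$Tv=\big(\lambda_1\ell_1(v),\dots,\lambda_n\ell_n(v),u_1(v),\dots,u_n(v)\big).$$
For $j\ge2$ we have $\rho_{j-1}(Tv)\ge\lambda_{j-1}^{1/m^n}\rho_{j-1}(Lv)$. Hence (6) shows that $Tv\in\Omega(\delta)$ whenever $v\in M$ and $\|Tv\|\le1$.

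Since $M$ is convex and contains $0$, it follows that $Tv/\max\{1,\|Tv\|\}\in\Omega(\delta)$ for all $v\in M$. For $k\in K\setminus\{0\}$ we have $Tk\ne0$, and (7) gives $Tk/\|Tk\|\in\Delta(\delta)$.

Let $v\in M$ and $k\in K\setminus\{0\}$. By Lemma 3, the function $t\mapsto s(v+tk)$ has a positive derivative at every $t\ge0$ with $T(v+tk)\neq0$. This excludes at most one value of $t$, so $s(v+k)>s(v)$. The other assertions are immediate. $\square$

### 2.2 Problems with a semialgebraic upper image

The next lemma is the usual lexicographic separation argument (compare [8, 16]).

**Lemma 4.** *Let $M\subseteq\mathbb R^n$ be convex and $0\in\operatorname{Min}(M,K)$. There is a linear map $L=(\ell_1,\dots,\ell_n)$ with $K\cap\ker L=\{0\}$ such that each $\ell_j$ is nonnegative on*
$$M_{j-1}=\{v\in M:\ell_1(v)=\dots=\ell_{j-1}(v)=0\}.$$

**Proof.** Let $E_{j-1}$ be the common kernel of the functionals already chosen, with $E_0=\mathbb R^n$. If $K\cap E_{j-1}=\{0\}$, take $\ell_j=0$. Otherwise minimality shows that $0$ is not an interior point of $M_{j-1}$ relative to $E_{j-1}$. Then some $\ell_j$ is nonnegative on $M_{j-1}$ and not identically zero on $E_{j-1}$, so $\dim E_j<\dim E_{j-1}$. After $n$ steps, $K\cap E_n=\{0\}$. $\square$

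We use the Łojasiewicz inequality in the effective form of Basu and Mohammad-Nezhad [2, Theorem 1]. *Let $d\ge2$, let $B\subseteq\mathbb R^n$ be compact, and let $f,g:B\to\mathbb R$ be continuous with $f^{-1}(0)\subseteq g^{-1}(0)$. If $B$ and the graphs of $f$ and $g$ are described in degree $d$, then $|g|^m\le c|f|$ on $B$, where $m=(8d)^{2(n+7)}$.*

**Theorem 2.** *Suppose that $C$ is convex and semialgebraic, described in degree $d\ge2$. Let $m=(8d)^{2(n+7)}$ and $q\ge q(n,m)$.*

(a) *Every element of $\operatorname{Min}(C,K)$ is a global minimizer of some $s\in\mathcal S_q$. One can take for $s$ the composition of $P_{n,m}$ with an affine map.*

(b) *A point $\bar x\in\operatorname{dom}F$ is $\mathcal S_q$-properly efficient if and only if $F(\bar x)\in\operatorname{Min}(C,K)$. In particular, if $U$ is closed, the efficient and the $\mathcal S_q$-properly efficient solutions to $(PVG)$ coincide.*

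**Proof.** (a) After a translation we may assume that the minimal element is $0$. Take $L$ from Lemma 4 with $M=C$, and let $B=\{v\in C:\|v\|\le1\}$. Inequality (6) holds for $j=1$.

For $j\ge2$ put $f=\max_{i<j}|\ell_i|$ and $g=\ell_j^-$ on $B$. These functions are piecewise linear, and $f^{-1}(0)\subseteq g^{-1}(0)$ by Lemma 4. The Łojasiewicz inequality and the boundedness of $B$ give
$$\ell_j(v)^-\le c\max_{i<j}|\ell_i(v)|^{1/m}\le c\,\rho_{j-1}(Lv)\qquad(v\in B).$$
So $0$ is lexicographically minimal of order $m$, and Theorem 1 applies.

(b) Sufficiency follows from (a). Conversely, if $\bar x$ minimizes $s\circ F$ with $s\in\mathcal S_q$, then $F(\bar x)$ minimizes $s$ over $U$, hence over $C$. By Lemma 1 it belongs to $\operatorname{Min}(C,K)$. $\square$

By the Tarski–Seidenberg theorem, the hypothesis on $C$ holds for some $d$ whenever $X$ is finite-dimensional, $F$ is $K$-convex, and both $K$ and the graph of $F$ are semialgebraic. This includes multiobjective semidefinite and second-order cone programs.

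### 2.3 Weak, strong and converse duality

Let $Y$ be a separated locally convex space and let $\Phi:X\times Y\to\mathbb R^n\cup\{\infty_K\}$ be any perturbation function with $\Phi(\cdot,0)=F$. For $v^*\in K^*$ write $v^*\Phi=\langle v^*,\Phi\rangle$, with the convention $\langle v^*,\infty_K\rangle=+\infty$. A star on a function denotes its conjugate.

The three duals of [5], taken with $\mathcal S=\mathcal S_q$, vector-maximize the component $v$ over the following feasible sets:
$$(DVG_1)\qquad\{(s,v^*,y^*,v)\in\mathcal S_q\times K^*\times Y^*\times\mathbb R^n: s(v)\le-s^*(v^*)-(v^*\Phi)^*(0,y^*)\},$$
$$(DVG_2)\qquad\{(s,y^*,v)\in\mathcal S_q\times Y^*\times\mathbb R^n: s(v)\le-(s\circ\Phi)^*(0,y^*)\},$$
$$(DVG_3)\qquad\{(s,v)\in\mathcal S_q\times\mathbb R^n: s(v)\le\inf\nolimits_{x\in X}s(F(x))\}.$$
Let $\mathcal H_i$ be the set of feasible values $v$ of $(DVG_i)$. The Young–Fenchel inequality gives $\mathcal H_1\subseteq\mathcal H_2\subseteq\mathcal H_3$, see [5, Remarks 2 and 3].

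**Theorem 3.** *Let $C$ be convex and $q\ge2$. Suppose that every element of $\operatorname{Min}(C,K)$ is a global minimizer of some $s\in\mathcal S_q$, as is the case in Theorem 2. Then*
$$\mathcal H_1=\mathcal H_2=\mathcal H_3,\qquad \operatorname{Max}(\mathcal H_i,K)=\operatorname{Min}(C,K).$$
*If moreover $U$ is closed, the following statements hold for $i=1,2,3$.*

(a) *There are no $x\in\operatorname{dom}F$ and $v\in\mathcal H_i$ with $v-F(x)\in K\setminus\{0\}$.*

(b) *For every efficient solution $\bar x$ to $(PVG)$, the dual $(DVG_i)$ has an efficient solution with value $F(\bar x)$.*

(c) *The value of every efficient solution to $(DVG_i)$ equals $F(\bar x)$ for some efficient solution $\bar x$ to $(PVG)$.*

**Proof.** Let $0^+C$ be the recession cone of $C$. Suppose first that $-k\in0^+C$ for some $k\in K\setminus\{0\}$. Then $\operatorname{Min}(C,K)=\emptyset$. For $s\in\mathcal S_q$ and $v\in C$, the polynomial $t\mapsto s(v-tk)$ is strictly decreasing for $t\ge0$ by Lemma 1. Hence $\inf s\circ F=\inf_Cs=-\infty$, and all three sets $\mathcal H_i$ are empty.

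Now suppose that $0^+C\cap(-K)=\{0\}$. We show that
$$\mathcal H_1=\mathcal H_2=\mathcal H_3=(\mathbb R^n\setminus C)\cup\operatorname{Min}(C,K).\tag{8}$$
By Lemma 1, no nonminimal point of $C$ belongs to $\mathcal H_3$. On the other hand, if $v$ is a global minimizer of some $s\in\mathcal S_q$, then $(s,0,0,v)$ is feasible for $(DVG_1)$, because $-s^*(0)=s(v)$ and $(0\Phi)^*(0,0)=0$. This covers $\operatorname{Min}(C,K)$, and it remains to find such an $s$ for $v\notin C$.

Some $w_1\in K^{*0}$ is bounded below on $C$. Otherwise we could separate the open cone $K^{*0}$ from the convex cone of functionals bounded below on $C$, and obtain a nonzero vector in $0^+C\cap(-K)$. Choose $w_0$ with $\inf_C\langle w_0,\cdot\rangle>\langle w_0,v\rangle$. Necessarily $w_0\in K^*$. For small $t>0$, the functional $w=w_0+tw_1\in K^{*0}$ satisfies $\langle w,u-v\rangle>0$ for all $u\in C$. Then $s(u)=\langle w,u-v\rangle^2$ belongs to $\mathcal S_2$ and is minimal at $v$. This proves (8).

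Every element of $\operatorname{Min}(C,K)$ is maximal in the set (8), and no element of the open set $\mathbb R^n\setminus C$ is. When $U=C$, we have $\operatorname{Min}(C,K)\subseteq F(\operatorname{dom}F)$, and (a)–(c) follow. $\square$

**Remark 2.** No regularity condition is needed because the dual solutions above have zero multipliers, the information being carried by $s$. As in [5], the admissibility of $s$ depends on the upper image. Our results establish the existence and the degree of $s$, and we make no claim about the cost of computing it.

## 3 The least degree for two objectives and the role of the hypotheses

Let $n=2$ and $K=\mathbb R^2_+$, and let $U$ be convex, not necessarily semialgebraic. An efficient value that linear scalarization misses is supported by a coordinate functional. After a translation and possibly an exchange of the objectives, that value is $0$ and $U\subseteq\mathbb R\times\mathbb R_+$. The least degree is then governed by the condition
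$$v_2^2\ge c\,(v_1^-)^{q-1}\quad\text{for some }c>0\text{ and all }v\in U\text{ near }0.\tag{9}$$

**Theorem 4.** *Let $U\subseteq\mathbb R\times\mathbb R_+$ be convex, with $0\in U$ and $U+\mathbb R^2_+=U$.*

(a) *If (9) holds for an even $q\ge4$, then $0$ is a global minimizer of a convex polynomial of degree at most $q$ that is strongly $\mathbb R^2_+$-increasing on $U$.*

(b) *Suppose that no element of $\operatorname{int}\mathbb R^2_+$ is nonnegative on $U$. Let $s$ be convex and real analytic near $0$, strongly $\mathbb R^2_+$-increasing on $U$ near $0$, and locally minimal over $U$ at $0$. Then (9) holds for an even $q\ge4$, with $q\le\deg s$ if $s$ is a polynomial.*

*Thus, if linear scalarization misses $0$, the least degree of a scalarization polynomial yielding it is the least even $q\ge4$ satisfying (9). If there is no such $q$, there is no such polynomial.*

**Proof.** (a) Apply Lemma 2 with $N=2$ and $A(z)=z_2^2$, obtaining $P$ and $\varepsilon$. By convexity of $U$, (9) holds with a smaller constant on $\{v\in U:\|v\|\le1\}$. Put $Tv=(v_1,\lambda v_2)$ with $\lambda\ge1$ so large that
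$$(z_1^-)^{q-1}\le\min\{1,\varepsilon\}\,\theta^{q-1}z_2^2\qquad(z\in TU,\ \|z\|\le1).\tag{10}$$

Let $z\in TU\setminus\{0\}$, and let $k\in\mathbb R^2_+$ be a unit vector. Then $\partial_kA(z)\ge0$. If $\|z\|\ge1$, then (10) applied to $z/\|z\|$ gives $z\in\Gamma$. If $\|z\|<1$ and $z\notin\Gamma$, then $z_1^->\theta\|z\|$, and (10) gives $\|z\|^{q-1}\le\varepsilon A(z)$. So Lemma 2 gives $\partial_kP(z)>0$ in every case, and $P\circ T$ is the required polynomial.

(b) Subscripts on $s$ denote partial derivatives. The gradient $\nabla s(0)$ is nonnegative on $U$, so it lies in $\mathbb R^2_+$. We have $s_1(0)=0$, since otherwise $\nabla s(0)+(0,1)$ would be an element of $\operatorname{int}\mathbb R^2_+$ that is nonnegative on $U$. The function $s(\cdot,0)$ is convex, analytic and nonconstant. Therefore
$$s(t,0)=s(0)+at^q+O(|t|^{q+1})$$
with $a>0$ and $q\ge2$ even. If $s$ is a polynomial, then $q\le\deg s$.

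Monotonicity gives $s_1(-t,u)\ge0$ at all points $(-t,u)\in U$ near $0$. If $q=2$, this yields $0\le-at+cu$ for those with $t>0$. Then $av_1+cv_2\ge0$ on $U$ near $0$, hence on all of $U$, which is excluded. So $q\ge4$.

The Hessian of $s$ is positive semidefinite and $s_{11}(0)=0$, so $s_{12}(0)=0$. We argue as in Glaeser's inequality [10]. For all small $|t|$ and $|u|$,
$$0\le s_{11}(t,u)\le c|t|^{q-2}+u\,s_{112}(t,0)+cu^2 .$$
Taking $u=\pm|t|^{q/2-1}$ gives $|s_{112}(t,0)|\le c|t|^{q/2-1}$. Integration yields $|s_{12}(t,0)|\le c|t|^{q/2}$. For $(-t,u)\in U$ near $0$ with $t>0$, we conclude that
$$0\le s_1(-t,u)\le-at^{q-1}+ct^{q/2}u+cu^2\le-at^{q-1}+ct^q+2cu^2 .$$
For small $t$ this implies (9). $\square$

**Example 1.** Let $F(x)=(-x,x^2)$ on $\mathbb R$, which is essentially the improper example of [14]. Then $U=\{v:v_2\ge(v_1^-)^2\}$. By Theorem 4, the efficient solution $0$ is $\mathcal S_q$-properly efficient exactly when $q\ge6$.

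**Example 2.** Semialgebraicity cannot be omitted from Theorem 2. Let $F(x)=(-x,e^{-1/x})$ for $0<x\le1/2$ and $F(0)=0$, with $\operatorname{dom}F=[0,1/2]$. The upper image is closed and convex, and $0$ is efficient. Condition (9) fails for every $q$, so no convex real analytic scalarization function yields this solution.

**Example 3.** Convexity cannot be omitted either, even if nonconvex scalarization functions are allowed. Let $\operatorname{dom}F=[0,1]$ and
$$F(x)=x(1-x)(2x-1)\cdot(1-x,\,-x).$$
The upper image is closed and semialgebraic. The two components have opposite signs or vanish together, so $F(0)=0$ is an efficient value.

As $t\downarrow0$, we have $F(t)\sim(-t,t^2)$ and $F(1-t)\sim(t^2,-t)$ componentwise. Hence $tw\in U$ for all small $t>0$ whenever $w$ belongs to $W=\{w:\max\{w_1,w_2\}>0\}$.

Suppose that $s$ is real analytic near $0$, strongly $\mathbb R^2_+$-increasing on $U$, and minimal over $U$ at $0$. Let $Q\ne0$ be the homogeneous part of lowest degree of $s-s(0)$. Then $Q$ is nonnegative and $\mathbb R^2_+$-increasing on $W$, hence on $\operatorname{cl}W$. From $0\le Q(0,-1)\le Q(0,0)=0$ and homogeneity we get $Q(0,1)=0$. Then $0\le Q(-t,1)\le Q(0,1)=0$ for all $t\ge0$. This forces $Q=0$, a contradiction.

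**Remark 3.** The Łojasiewicz inequality holds, with some exponent, in every polynomially bounded o-minimal expansion of the real field [17]. So the proof of Theorem 2 provides a scalarization polynomial for each minimal element of a convex $C$ definable in such a structure. Every other o-minimal expansion defines the exponential function [18] and thus contains Example 2. The polynomially bounded structures are therefore exactly the o-minimal ones in which this conclusion holds.

**Remark 4.** The obstructions above disappear for functions that are merely $C^\infty$. Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\chi'>0$ on $(0,\infty)$. For any efficient value $\bar v$, the convex function
$$s(v)=\int_{K^*\cap[-1,1]^n}\chi(\langle w,v-\bar v\rangle)\,dw$$
vanishes on $\bar v-K$ and has its gradient in $K^{*0}$ elsewhere. So it is strongly $K$-increasing on $U$ and minimal at $\bar v$. This device is not available for analytic functions, since one that vanishes on $\bar v-K$ vanishes on $\bar v+K$ as well.

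## 4 Polynomial scalarization for particular instances of $(PVG)$

In this section $K=\mathbb R^n_+$. For two classes of problems we replace the general bound of Theorem 2 by bounds that do not depend on the decision space.

### 4.1 Convex polynomial programs

Let $\nu=n+p$, let $f_1,\dots,f_\nu$ be convex polynomials on $\mathbb R^N$ of degree at most $d$, where $d\ge1$, and let $D\subseteq\mathbb R^N$ be a polyhedron. Consider
$$(PVP)\qquad\operatorname*{Min}_{x\in\mathcal A}\,(f_1(x),\dots,f_n(x)),\qquad\mathcal A=\{x\in D:f_{n+i}(x)\le0,\ i=1,\dots,p\}\neq\emptyset .$$
This is the instance of $(PVG)$ with $F=(f_1,\dots,f_n)$ on $\mathcal A$ and $F=\infty_K$ elsewhere. We assume neither boundedness nor a constraint qualification.

The following fact belongs to the known theory of convex polynomial systems (compare [3]). We include its short proof.

**Lemma 5.** *Let $g_1,\dots,g_l$ be convex polynomials on $\mathbb R^N$ and let $B\subseteq\mathbb R^l$ be bounded. There is $R$ such that, for every $b\in B$, the system $g_i(x)\le b_i$, $i=1,\dots,l$, has a solution with $\|x\|\le R$ if it has any solution.*

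**Proof.** We use induction on $l$, the case $l=0$ being trivial. Let $W$ be the cone of directions along which all $g_i$ are nonincreasing. For $u\in W$, the convex nonincreasing polynomial $t\mapsto g_i(x+tu)$ is affine, and its slope does not depend on $x$ [20, Theorem 8.5].

Suppose that one of these slopes is negative for some $u\in W$. Drop the inequalities with negative slope and take a bounded solution of the others, by induction. Adding a bounded multiple of $u$ restores the dropped inequalities.

Otherwise $W$ is a subspace along which all $g_i$ are constant, so solutions can be projected onto $W^\perp$. The closed convex set $\{x\in W^\perp:\max_ig_i(x)\le\sup_{b\in B}\|b\|\}$ is empty or has no nonzero recession direction. It is therefore bounded. $\square$

**Theorem 5.**

(a) *The upper image of $(PVP)$ is closed, and every efficient value is a global minimizer of some $s\in\mathcal S_q$, where*
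$$q=8(4d)^{n+p-1}+2 .$$
*Thus every efficient solution is $\mathcal S_q$-properly efficient, and the duality statements of Theorem 3 hold.*

(b) *For all $n\ge2$, $p\ge0$ and even $d\ge2$, there is an instance of $(PVP)$ with an efficient solution that is not $\mathcal S_q$-properly efficient for any $q<2d^{n+p-1}+2$.*

**Proof.** (a) Let $f=(f_1,\dots,f_\nu)$ and $M=f(D)+\mathbb R^\nu_+$. Apply Lemma 5 to the $f_i$ together with the affine functions defining $D$. It shows that the points of a bounded subset of $M$ can be written as $f(x)+k$ with $x\in D$ and $k\in\mathbb R^\nu_+$ uniformly bounded. Hence the convex sets $M$ and $U=\{v:(v,0)\in M\}$ are closed.

Subtracting constants from the objectives, we may assume that the given efficient value is $0$. Then $0\in\operatorname{Min}(M,K')$ for the cone $K'=\mathbb R^n_+\times\{0\}\subseteq\mathbb R^\nu$. Take $L=(\ell_1,\dots,\ell_\nu)$ and the sets $M_j$ from Lemma 4, applied to $M$ and $K'$. We shall prove that $0$ is lexicographically minimal of order $d$. Theorem 1 then gives a polynomial $\tilde s$ of degree at most $q(\nu,d)$, and $s(v)=\tilde s(v,0)$ has the required properties.

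*Step 1: the structure of $M_j$.* We construct polyhedra $D_j\subseteq D$ and index sets $I_j$ with the following properties, where $K_j=\{k\in\mathbb R^\nu_+:k_i=0\text{ for }i\in I_j\}$:

(i) for $x\in D$ and $k\in\mathbb R^\nu_+$, one has $f(x)+k\in M_j$ if and only if $x\in D_j$ and $k\in K_j$;

(ii) $f_i$ is affine on $D_j$ for each $i\in I_j$.

Start with $D_0=D$ and $I_0=\emptyset$. Given the data for $j-1$, write $\ell_j(w)=\sum_i\lambda_iw_i$ and $h=\ell_j\circ f$. The functional $\ell_j$ is nonnegative on $M_{j-1}=f(D_{j-1})+K_{j-1}$. So $h\ge0$ on $D_{j-1}$, and $\lambda_i\ge0$ for $i\notin I_{j-1}$. A polynomial that is affine on $D_{j-1}$ is affine on its affine hull. Hence every summand $\lambda_if_i$ is convex on $\operatorname{aff}D_{j-1}$.

Put
$$D_j=\{x\in D_{j-1}:h(x)=0\},\qquad I_j=I_{j-1}\cup\{i:\lambda_i>0\}.$$
For $x\in D_{j-1}$ and $k\in K_{j-1}$, the number $\ell_j(f(x)+k)=h(x)+\ell_j(k)$ is a sum of two nonnegative terms. This gives (i). The convex functions $\lambda_if_i$ have constant sum on the convex set $D_j$, so each is affine there, which gives (ii).

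Since $0\in M_j$, there is a point $x_0\in D_j$. On $\operatorname{aff}D_{j-1}$ write
$$h(x)=\langle\nabla h(x_0),x-x_0\rangle+Q(x-x_0).$$
The linear term is nonnegative on $D_{j-1}$, because $x_0$ minimizes $h$ there. The remainder $Q$ is a nonnegative convex polynomial on the subspace $\operatorname{aff}D_{j-1}-x_0$, with $Q(0)=0$. Its zero set $Z$ is therefore a subspace along which $Q$ is invariant. Consequently
$$D_j=\{x\in D_{j-1}:\langle\nabla h(x_0),x-x_0\rangle=0,\ x-x_0\in Z\}\tag{11}$$
is a polyhedron.

*Step 2: a Hölder bound for one step.* Choose a complement $Z'$ of $Z$ in $\operatorname{aff}D_{j-1}-x_0$. Let $u\in Z'$ be a unit vector and $0<t\le1$. The polynomial $\xi\mapsto Q(\xi tu)$ has degree at most $d$, and on $[0,1]$ it takes values in $[0,Q(tu)]$. Since all norms on the polynomials of degree at most $d$ are equivalent, its coefficients are at most $cQ(tu)$ in modulus. Evaluating at $\xi=1/t$ gives $Q(u)\le ct^{-d}Q(tu)$.

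As $Q$ is bounded away from zero on the unit sphere of $Z'$, we obtain $\operatorname{dist}(x-x_0,Z)\le cQ(x-x_0)^{1/d}$ on bounded subsets of $D_{j-1}$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied to (11), this gives
$$\operatorname{dist}(x,D_j)\le c\,h(x)^{1/d}$$
on bounded subsets of $D_{j-1}$. Also $\operatorname{dist}(k,K_j)\le c\,\ell_j(k)$ for $k\in K_{j-1}$. Using bounded representations $w=f(x)+k$, property (i) and the local Lipschitz continuity of $f$, we arrive at
$$\operatorname{dist}(w,M_j)\le c\,\ell_j(w)^{1/d}\qquad(w\in M_{j-1},\ \|w\|\le2).\tag{12}$$

*Step 3: accumulation.* Define $\rho_j$ with $m=d$. We claim that
$$\operatorname{dist}(w,M_j)\le c\rho_j(Lw)\qquad(w\in M,\ \|w\|\le1,\ 0\le j<\nu).$$
This is trivial for $j=0$. Assume it for $j-1$, and let $w'$ be a point of $M_{j-1}$ nearest to $w$. Then $\|w'\|\le2$ and $\ell_j(w')\le|\ell_j(w)|+c\rho_{j-1}(Lw)$. By (12),
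$$\operatorname{dist}(w,M_j)\le c\rho_{j-1}(Lw)+c\big(|\ell_j(w)|+\rho_{j-1}(Lw)\big)^{1/d}\le c\rho_j(Lw).$$
Since $\ell_{j+1}\ge0$ on $M_j$, the claim implies $\ell_{j+1}(w)\ge-c\rho_j(Lw)$. This is (6), and (a) is proved.

(b) We use a chain of the kind familiar from lower bounds on error bound exponents [2, 21]. Take $D=\mathbb R^{\nu-1}$ and
$$f_1(x)=-x_{\nu-1},\qquad f_2(x)=x_1^d,\qquad f_{j+1}(x)=x_j^d-x_{j-1}\quad(2\le j\le\nu-1).$$
The inequalities $f_i(x)\le0$, $i=1,\dots,\nu$, force $x=0$. Thus $0$ is efficient, with value $0$. The section of $U$ by the plane $v_3=\dots=v_n=0$ is
$$U'=\{(v_1,v_2):v_2\ge(v_1^-)^{d^{\nu-1}}\}.$$
If $s\in\mathcal S_q$ is minimal over $U$ at $0$, its restriction to this plane satisfies the hypotheses of Theorem 4(b) for $U'$. Hence there is an even $q'\le q$ with $q'-1\ge2d^{\nu-1}$. Therefore $q\ge2d^{\nu-1}+2$. $\square$

The ratio of the two bounds in Theorem 5 is at most $4^{n+p}$. For fixed $n\ge2$ and $p$, the worst-case degree therefore has the exact order $d^{n+p-1}$, independently of the number of variables and affine constraints. For convex quadratic objectives on a polyhedron it is exponential in $n$.

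### 4.2 Strongly convex objectives

When every objective is strongly convex, the degree no longer grows with $n$, and no algebraic assumption is needed. Let $\mathcal A$ be a nonempty convex subset of a normed space, and let $f_1,\dots,f_n:\mathcal A\to\mathbb R$ be locally Lipschitz. Suppose that for some $\kappa>0$,
$$f_i(tx+(1-t)x')\le tf_i(x)+(1-t)f_i(x')-\kappa t(1-t)\|x-x'\|^2$$
for all $i$, all $x,x'\in\mathcal A$ and all $t\in[0,1]$. With $f=(f_1,\dots,f_n)$, consider
$$(PVS)\qquad\operatorname*{Min}_{x\in\mathcal A}f(x).$$

**Theorem 6.** *Every efficient solution to $(PVS)$ is $\mathcal S_6$-properly efficient. The degree six cannot be lowered, already for $n=2$.*

**Proof.** Let $\bar x$ be efficient and assume $f(\bar x)=0$. Since $U$ is convex, there is $\lambda\in\mathbb R^n_+$ with $\sum_i\lambda_i=1$ such that $\bar x$ minimizes $\langle\lambda,f\rangle$. Strong convexity gives
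$$\langle\lambda,f(x)\rangle\ge\kappa\|x-\bar x\|^2\qquad(x\in\mathcal A).$$

Put $\pi(v)=(\sum_iv_i,\langle\lambda,v\rangle)$ and $U'=\pi(U)+\mathbb R^2_+$. This is a convex subset of $\mathbb R\times\mathbb R_+$ containing $0$. For $z\in U'$ there is $x\in\mathcal A$ with $z-\pi(f(x))\in\mathbb R^2_+$, and so $\kappa\|x-\bar x\|^2\le z_2$. If $z$ is near $0$, then $x$ is near $\bar x$, and Lipschitz continuity gives
$$z_1^-\le c\|x-\bar x\|\le c\sqrt{z_2}.$$
Thus $U'$ satisfies (9) with $q=6$.

Let $P$ be the polynomial provided by Theorem 4(a). The map $\pi$ sends $\mathbb R^n_+\setminus\{0\}$ into $\mathbb R^2_+\setminus\{0\}$. Hence $P\circ\pi$ belongs to $\mathcal S_6$, and it attains its global minimum at $f(\bar x)$.

For sharpness, take $f(x)=(x^2-x,x^2)$ on $\mathbb R$. The solution $0$ is efficient and is missed by linear scalarization. At the points $f(x)$ with $x\downarrow0$, condition (9) requires $q-1\ge4$. By Theorem 4(b), every scalarization polynomial yielding this solution has degree at least six. $\square$
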